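# The Best Restart Distribution for the Cost-Shaping Linear Program, with Sharp Exponents for Queueing Networks

Claude

*Autonomous unpublished manuscript*

The performance bound for the cost-shaping linear program of de Farias and Van Roy contains a factor $\theta$ that depends on the restart distribution and on the policy that the program returns. We ask how small $\theta$ can be made by a restart distribution fixed in advance. The answer is the Perron root of a matrix of optimal occupation frequencies, and we determine its order for Jackson networks with service-rate control. Let $\rho$ be the load, $1-\alpha$ the restart probability, and $R=\min\{(1-\rho)^{-1},(1-\alpha)^{-1/2}\}$. For one queue the root has order $\log R$, whereas the known bound has order $(1-\rho)^{-2}$. For $n\ge2$ stations it is $R^{n-2+\chi+o(1)}$, where $\chi$ is the degree of a positive harmonic function outside an orthant. The exponent is $2/3$ for two independent queues and $3/4$ for two queues in tandem. When $(1-\rho)^2\le1-\alpha$, we show that the resulting performance bound has the best exponent that the algorithm admits.

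*Key words:* approximate dynamic programming; linear programming; distribution mismatch; queueing networks; random walks in cones

**1. Introduction.** Approximate linear programming fits a combination of basis functions to the differential cost function of a Markov decision process (MDP) and then acts greedily. The cost-shaping linear program (LP) of de Farias and Van Roy [6] does this for a perturbed MDP, which restarts from a distribution $c$ with probability $1-\alpha$ at each step. The loss of the greedy policy is at most $\max(\theta,1)/(1-\alpha)$ times a measure of the best approximation error. The factor $\theta$ compares the mean Bellman error under the greedy policy with its mean under $c$, so it is known only after the LP has been solved.

To obtain an a priori guarantee for a single queue, de Farias and Van Roy choose a geometric $c$ that dominates the stationary distribution of every policy up to a factor of order $(1-\rho)^{-2}$. We ask for the best choice of this kind. What is the smallest bound $\Theta$ on $\theta$ that one restart distribution can guarantee for all costs and basis functions, and how does it scale in a network?

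**A spectral formula.** The distributions that $c$ must dominate depend on $c$ themselves. However, one policy maximizes the frequency of a given state from all initial states at once. This makes the problem linear, and $\Theta$ is the Perron root of a nonnegative matrix. The formula is elementary, and most of our work goes into evaluating it.

**A logarithm for one queue and a corner exponent for several.** For the queue of [6], $\Theta$ has order $\log R$. One might expect order $\log^2R$ for two independent copies of that queue. The answer is instead a power of $R$, because a controller that observes both queues can coordinate them. The table gives some cases of our results, omitting $o(1)$ terms in the exponents.

| System | Order of $\Theta$ | Worst ratio of loss to approximation error under the best $c$, for $(1-\rho)^2\le1-\alpha$ |
|---|---|---|
| One queue | $\log R$ | at most of order $(1-\alpha)^{-1}\log R$ |
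| Two independent queues | $R^{2/3}$ | $(1-\alpha)^{-4/3}$ |
| Two queues in tandem | $R^{3/4}$ | $(1-\alpha)^{-11/8}$ |
| Jackson network, $n\ge2$ | $R^{n-2+\chi}$ | $(1-\alpha)^{-(n+\chi)/2}$ |

**Performance bounds.** An explicit restart distribution attains these orders. It extends the average-cost guarantee of [6] from one queue to networks, and for one queue it improves both terms of that guarantee. For networks, the last column of the table is also a lower bound on the worst-case loss of the greedy policy. A finer analysis therefore cannot remove the exponent.

**Literature review.** Ratios between occupation measures and a reference distribution govern the guarantees for approximate policy iteration and policy gradient methods (Kakade and Langford [11], Munos [14], Agarwal et al. [1]). They are usually assumed to be bounded, or are bounded by the number of states. The closest general result is that of Xie et al. [20]. For a fixed initial distribution, they identify the best ratio, called coverability, with a sum of maximal occupation probabilities. Our formula combines that idea with Perron–Frobenius theory (Seneta [17]).

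Gurel-Gurevich et al. [9] and Armstrong and Zeitouni [2] show that control of a martingale's variance produces anomalous exponents for the probability of occupying a point. In our setting the mechanism is one-sided control of the drift. It leads to exit problems from cones (Bañuelos and Smits [4], Denisov and Wachtel [8]).

**Paper organization.** Section 2 recalls the LP and defines the quantities of interest. Section 3 gives the spectral formula, and §4 applies it to queueing networks. Section 5 shows that the performance bound is tight. Section 6 compares the results with other treatments of $\theta$. Proofs are in the appendix.

**2. Problem formulation.** Consider an MDP with a countable state space $\mathcal S$ of at least two states, finitely many actions, and costs $g(x,a)\ge0$. A stationary policy $u$ has transition matrix $P_u$, cost vector $g_u$, and average cost $\lambda_u$. Let $\lambda^*=\inf_u\lambda_u$. We assume that each state can be reached from every other under some policy.

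**2.1. The cost-shaping LP.** Fix $\alpha\in(0,1)$ and a strictly positive distribution $c$. The perturbed chain $\alpha P_u+(1-\alpha)\mathbf 1c^T$ has stationary distribution
$$\pi_{\alpha,u}^T=(1-\alpha)\sum_{t\ge0}\alpha^tc^TP_u^t$$
and average cost $\lambda_{\alpha,u}=\pi_{\alpha,u}^Tg_u$. Let $J^*$ be the optimal $\alpha$-discounted cost-to-go function, attained by $u^*_\alpha$. The perturbed MDP has optimal average cost $\lambda^*_\alpha=(1-\alpha)c^TJ^*$ and differential cost function $h^*_\alpha=J^*-(c^TJ^*)\mathbf 1$. Denote its dynamic programming operator by $T_\alpha$.

Given basis functions $\Phi=[\phi_1\cdots\phi_K]$, a slack function $\psi\ge1$, and a penalty $\eta$, the LP is
$$\begin{aligned}\underset{r,s_1,s_2}{\text{minimize}}\quad&s_1+\eta s_2,\\ \text{subject to}\quad&T_\alpha\Phi r-\Phi r+s_1\mathbf 1+s_2\psi\ge0,\qquad s_2\ge0.\end{aligned}\tag{1}$$
We call the data $(g,\Phi,\psi,\eta)$ *admissible* if $J^*$, $\psi$, and the $\phi_k$ are integrable under every $\pi_{\alpha,u}$, if $\eta\ge(2-\alpha)\pi_{\alpha,u^*_\alpha}^T\psi$, and if (1) has an optimal solution.

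At an optimal solution, let $b\ge0$ be the left side of the first constraint, and let $\tilde u$ be greedy with respect to $\Phi r$. Write $\|h\|_{\infty,1/\psi}=\sup_x|h(x)|/\psi(x)$ and $\beta=\sup_u\|I-\alpha P_u\|_{\infty,1/\psi}$. Define
$$\theta=\frac{\pi_{\alpha,\tilde u}^Tb}{c^Tb},\qquad \mathcal E=(1+\beta)\,\eta\,\inf_r\|h^*_\alpha-\Phi r\|_{\infty,1/\psi},$$
with $\theta=1$ if $b=0$.

THEOREM 2.1 (de Farias and Van Roy [6, Theorem 3.1]). *For admissible data,*
$$\lambda_{\alpha,\tilde u}-\lambda^*_\alpha\le\frac{\max(\theta,1)}{1-\alpha}\,\mathcal E.$$

**2.2. Two measures of a restart distribution.** For fixed dynamics and $\alpha$, let
$$\theta(c)=\sup_{u,y}\frac{\pi_{\alpha,u}(y)}{c(y)},\qquad\Gamma(c)=\sup\frac{\lambda_{\alpha,\tilde u}-\lambda^*_\alpha}{\mathcal E}.$$
The second supremum is over admissible data with $0<\mathcal E<\infty$ and the resulting greedy policies. Set
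$$\Theta=\inf_c\theta(c),\qquad\Gamma=\inf_c\Gamma(c).$$
Thus $\Gamma$ is the approximation ratio of the LP when $c$ is tuned to the dynamics. We have $\Theta\ge1$, and Theorem 2.1 gives $\Gamma\le\Theta/(1-\alpha)$.

**3. The best restart distribution.** Define
$$M(x,y)=(1-\alpha)\sup_u\sum_{t\ge0}\alpha^tP_u^t(x,y).$$
Column $y$ is the value function of a discounted problem that rewards visits to $y$. One stationary policy $u_y$ attains the whole column, and randomized or history-dependent policies do no better.

THEOREM 3.1. *For every $c$,*
$$\theta(c)=\sup_y\frac{(c^TM)(y)}{c(y)},$$
*and this is the supremum of $\theta$ over admissible data. For every state $x$,*
$$\Theta=\limsup_{k\to\infty}\big[(M^k\mathbf 1)(x)\big]^{1/k}.$$
*If $\mathcal S$ is finite, then $\Theta$ is the Perron root of $M$, and the normalized left Perron vector is the unique best restart distribution. In general, for every nonempty finite set $B\subset\mathcal S$,*
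$$\min_{x\in B}\sum_{y\in B}M(x,y)\le\Theta\le\sup_x\sum_yM(x,y).\tag{2}$$

The row sum $(M\mathbf 1)(x)$ is the discounted analog of coverability from $x$. Powers of $M$ appear because the covering distribution is also the restart distribution, so whatever can be reached from it must be covered in turn.

**4. Application: Queueing networks.** Consider $n$ stations with a substochastic routing matrix $Q$ of spectral radius less than one, and let $N=(I-Q)^{-1}$. Fix $\ell\ge0$ such that all entries of $\nu=N^T\ell$ are positive. At station $i$ the controller selects a rate $a_i$ from a finite set with minimum $\nu_i$ and maximum $\bar\nu_i>\nu_i$. Jobs arrive at station $i$ at rate $\rho\ell_i$. Hence $\rho$ is the load of each station at its slowest rate.

We uniformize, scaling time so that $2\sum_i\ell_i+\sum_i\bar\nu_i\le1$. The state is the queue-length vector $X_t\in\mathbb Z_+^n$, and at most one event occurs per step. An arrival at $i$ has probability $\rho\ell_i$. A service completion at a nonempty station $i$ has probability $a_i$, and the job is then routed according to $Q$. The case $n=1$, $Q=0$ is the queue of [6, §6].

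Unless stated otherwise, $\rho\in[1/2,1]$ and $\alpha\in[1/2,1)$. From now on
$$R=\left\lfloor\min\{(1-\rho)^{-1},(1-\alpha)^{-1/2}\}\right\rfloor.$$
We write $|\cdot|$ for the $\ell_1$ norm. Positive constants $C$ and $\kappa$ may change from line to line. They may depend on $Q$, $\ell$, the available rates, and a fixed tolerance in an exponent, but not on $\rho$ or $\alpha$.

**4.1. The corner exponent.** Let $w(x)=N^Tx$. Its $i$th entry is the expected number of services that the jobs now present need from station $i$. Direct calculation gives
$$\mathrm E[w_i(X_{t+1})-w_i(X_t)\mid X_t=x,\ a]=\rho\nu_i-a_i\mathbf 1\{x_i>0\}.\tag{3}$$
When $\rho=1$, $a=\nu$, and no station is empty, the increment of $w$ has mean zero and positive definite covariance
$$\Sigma_{ij}=\nu_iN_{ij}+\nu_jN_{ji}.$$

Let $\mathcal K=\mathbb R^n\setminus[0,\infty)^n$. For $n\ge2$, define $\chi>0$ by requiring $\chi(\chi+n-2)$ to be the principal Dirichlet eigenvalue of the spherical Laplacian on
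$$\Omega=\Sigma^{-1/2}\mathcal K\cap S^{n-1}.$$
Equivalently, $\chi$ is the positive degree of a homogeneous function that is positive in $\mathcal K$, vanishes on its boundary, and is harmonic for $\mathcal L=\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$. Because $\mathcal K$ strictly contains a half-space, $\chi<1$. For $n=1$, set $\chi=1$.

For two stations,
$$\chi=\frac{\pi}{3\pi/2-\arcsin\big(\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}}\big)}.$$
Independent queues have correlation $0$ and $\chi=2/3$. A tandem line has correlation $1/2$ and $\chi=3/4$. For three independent queues, $\chi$ is the Fichera corner exponent, numerically about $0.45$ (see [5] for such exponents).

**4.2. The order of $\Theta$.** Define
$$d_-(x)=\min\{R,1+\min_ix_i\},\qquad d_+(x)=\min\{R,1+\max_ix_i\},\qquad\omega(x)=\frac{d_-(x)^{\chi-1}}{d_+(x)}.$$
For a sufficiently small constant $\zeta>0$, let
$$c^*(x)\propto\omega(x)\exp\big(-\zeta|w(x)|/R\big).\tag{4}$$

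THEOREM 4.1. *If $n=1$, then*
$$\kappa\log(2R)\le\Theta\le\theta(c^*)\le C\log(2R).$$
*If $n\ge2$, then for every $\delta>0$,*
$$\kappa R^{n-2+\chi-\delta}\le\Theta\le\theta(c^*)\le CR^{n-2+\chi+\delta}.$$

To see where the exponent comes from, consider a controller that wants to visit $y$ often. It can lower any workload quickly, but only chance can raise one. So it serves slowly until all workloads exceed those of $y$, and then steers straight back to $y$. An excursion reaches distance $R$ without offering this opportunity with probability about $R^{-\chi}$. The controller thus collects about $R^\chi$ visits in every $R^2$ steps. The restart distribution must cover about $R^n$ such targets.

The factor $\omega$ in (4) matters. For one queue, the proof also shows that every geometric distribution has $\theta(c)\ge\kappa R/\log(2R)$.

The condition $\rho\le1$ matters as well. For any system on $\mathbb Z^n_+$ with bounded jumps, (2) gives $\Theta=O((1-\alpha)^{-n})$. This crude bound is attained once the controller can overload the stations.

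THEOREM 4.2. *Fix $\rho\in(1,2]$ with $\rho\nu_i<\bar\nu_i$ for all $i$. Then, with constants that also depend on $\rho$,*
$$\kappa(1-\alpha)^{-n}\le\Theta\le C(1-\alpha)^{-n}.$$

**4.3. A performance bound.** Theorem 4.1 yields a guarantee for the original, unperturbed network.

THEOREM 4.3. *Let $\rho<1$ and $0\le g(x,a)\le1+|x|$. Take $c=c^*$, $\psi(x)=1+|x|^2$, and $\eta=C_0R^2$ with a sufficiently large constant $C_0$. For any basis functions integrable under $c^*$, every optimal solution of (1) satisfies*
$$\lambda_{\tilde u}-\lambda^*\le\frac{CR^2\theta(c^*)}{1-\alpha}\inf_r\|h^*_\alpha-\Phi r\|_{\infty,1/\psi}+\frac{C(1-\alpha)}{(1-\rho)^{n+2}}.$$

In [6, Theorem 6.2], which treats $n=1$, both terms carry a factor of order $(1-\rho)^{-4}$. Here the factors are at most of order $(1-\rho)^{-2}\log\frac{2}{1-\rho}$ and $(1-\rho)^{-3}$.

**5. Tightness of the performance bound.** A large value of $\theta$ does not by itself imply that the greedy policy is poor. The next result shows that, in networks, the loss can be as large as the bound permits, whichever restart distribution is used.

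THEOREM 5.1. *Let $n\ge2$ and $\delta>0$. For all $\alpha$ sufficiently close to one and all $\rho\le1$ with $(1-\rho)^2\le1-\alpha$,*
$$(1-\alpha)^{-(n+\chi)/2+\delta}\le\Gamma\le\Gamma(c^*)\le(1-\alpha)^{-(n+\chi)/2-\delta}.$$

The factors $\theta$ and $1/(1-\alpha)$ in Theorem 2.1 are therefore needed simultaneously. With two or more stations, a controller can steer around a state as well as toward it. If cost is concentrated near that state, an optimal policy pays essentially only just after a restart, whereas a greedy policy can keep returning there.

**6. Relation to prior work.** To our knowledge, the single-queue estimate in [6, Lemma A.5] is the only earlier policy-uniform bound on $\theta$ for a queueing system, and no lower bound was known. Later work has mostly sought to avoid the factor.

- Veatch [19] gives average-cost bounds for finite MDPs in terms of mixing times.
- De Farias and Weber [7] and Li et al. [12] study weights that agree with the occupation measure of the policy they induce. The latter prove convergence under sufficient smoothing and give an a posteriori loss bound. Pakiman et al. [15] adapt the weights through a sequence of LPs.
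- Shariff and Szepesvári [18] solve a new LP at each visited state, assuming uniform approximation and a set of core states.

Our results concern the original proposal: one LP, with a restart distribution that serves all costs and basis functions. The lower bounds do not exclude better guarantees for a particular cost, a particular basis, or an adaptively chosen $c$. The upper bounds involve only the dynamics, so they also bound the mismatch coefficient of [1, 11] when training and evaluation both start from $c^*$.

Three limitations remain. For $n\ge2$ we determine exponents, and do not determine $\Theta$ up to a constant factor. The stations are assumed to have a common load at their slowest rates. Finally, the lower bound on $\Gamma$, unlike that on $\Theta$, is proved only for $(1-\rho)^2\le1-\alpha$.

**Appendix A. Proofs.**

PROOF OF THEOREM 3.1. Since $u_y$ attains $M(x,y)$ for all $x$, we have $\sup_u\pi_{\alpha,u}(y)=(c^TM)(y)$. Since $b\ge0$, all admissible data give $\theta\le\theta(c)$. For the converse, fix $y$ and take
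$$g(x,a)=\mathbf 1\{x=y\}+\mathbf 1\{a\ne u_y(x)\},\qquad\Phi=\psi=\mathbf 1,\qquad\eta=2.$$
Every optimal solution has $s_1=s_2=0$. Then $b$ is the indicator of $y$ and $\tilde u=u_y$, so $\theta=(c^TM)(y)/c(y)$.

If $c^TM\le\vartheta c^T$, then $c(x)(M^k\mathbf 1)(x)\le\vartheta^k$. Conversely, suppose $\vartheta$ exceeds the stated upper limit. Then $\sum_{k\ge0}\vartheta^{-k}M^k(x,\cdot)$ is positive and summable, and its normalization $c$ satisfies $c^TM\le\vartheta c^T$. This proves the formula for $\Theta$ and the upper bound in (2). Summing $c^TM\le\theta(c)c^T$ over $B$ gives the lower bound.

In the finite case, multiplying $c^TM\le\Theta c^T$ by the positive right Perron vector forces equality. Hence $c$ is the left Perron vector. □

For the remaining proofs, write $\gamma=1-\alpha$ and $\epsilon=1-\rho$. Policies may be randomized and history dependent. The *slow* policy always uses $a=\nu$, and the *fast* policy always uses $a=\bar\nu$. We need five lemmas. The first says that no policy can raise a workload quickly. It adapts the contraction argument of Harrison and Reiman [10].

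LEMMA A.1. *Let $z(t)=w(X_t)-w(X_0)$. For every policy, initial state, $t\ge1$, and $\xi\ge0$,*
$$\mathrm P\Big(\max_j\ \max_{(t-\epsilon^{-2})^+\le t'\le t}z_j(t')\ge\xi\Big)\le C\exp(-\kappa\epsilon\xi-\kappa\xi^2/t).$$

PROOF. Let $v=N^T\mathbf 1\ge\mathbf 1$. Then $Q^Tv=v-\mathbf 1\le q_0v$ for some $q_0\in[0,1)$. Put $\epsilon'=\epsilon\min_j\nu_j/v_j$ and
$$H=\max_{j,\ t'\le t}\big[z_j(t')/v_j-\epsilon'(t-t')\big]^+.$$
The martingale part of $z$ has bounded increments. Let $O_k$ be the largest oscillation of one of its coordinates on $[(t-k)^+,t]$.

Fix $j$ and $t'\le t$. Let $t''$ be the last time up to $t'$ at which station $j$ is empty, or $0$ if there is none. Since $x=(I-Q^T)w(x)$, in either case
$$z_j(t'')\le\sum_iQ_{ij}z_i(t'')\le q_0v_j\big(H+\epsilon'(t-t'')\big).$$
By (3),
$$z_j(t')\le z_j(t'')+2+O_{t-t''}-\epsilon\nu_j(t'-t'').$$
Combining these inequalities and maximizing over $j$ and $t'$ gives
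$$(1-q_0)H\le2+\max_{0\le k\le t}\big[O_k-(1-q_0)\epsilon'k\big].$$

For $\xi\ge1$, let $k_*=\min\{t,\lceil\xi/\epsilon\rceil\}$. By Azuma's maximal inequality, the bracket exceeds $\xi$ for some $k\le k_*$ with probability at most $Ce^{-\kappa\xi^2/k_*}$. If $k_*<t$, then $\epsilon\xi\ge\xi^2/t$, and the range $2^ik_*<k\le2^{i+1}k_*$ contributes at most $Ce^{-\kappa2^i\epsilon\xi}$. Summing shows that $H$ has the stated tail, the bound being trivial when its exponent is bounded.

The maximum in the lemma is at most $CH+C\epsilon\min\{t,\epsilon^{-2}\}$. The second term changes only the constants. □

We next use the routing-list construction of a Jackson network (see Baccelli and Foss [3]). Each station has an infinite list of independent routing instructions, and its $k$th service completion uses the $k$th instruction. Let $F_{ji}(k)$ count the instructions pointing to $i$ among the first $k$ at $j$. Split service opportunities at $j$ into *basic* ones, of probability $\nu_j$, and additional ones, of probability $a_j-\nu_j$.

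Run a given policy and the slow policy from the same state, with the same lists, cumulative arrivals $A(t)$, and basic opportunities. Let $D(t)$ and $D^\circ(t)$ be their cumulative service completions, and let $X^\circ$ be the slow chain. Then
$$X_{t,i}=X_{0,i}+A_i(t)+\sum_jF_{ji}(D_j(t))-D_i(t).\tag{5}$$

On a second copy of the same lists, start one job at each station and route these jobs, one at a time, until they leave. Thereafter route each arriving job to the exit at once. The numbers $\hat D(t)$ of instructions used satisfy
$$\hat D_i(t)=1+A_i(t)+\sum_jF_{ji}(\hat D_j(t)).\tag{6}$$

LEMMA A.2. *For all $t$, we have $D(t)\ge D^\circ(t)$ and $|X_t|\le|X_t^\circ|$. If $X_t=X_0$, then $D(t)\le\hat D(t)$.*

PROOF. Suppose $D\ge D^\circ$ and $D_i=D_i^\circ$ at some time. By (5), $X_i\ge X_i^\circ$, so a basic opportunity used by the slow chain at $i$ is used by both chains. Induction gives $D\ge D^\circ$. The number of jobs that have left is nondecreasing in $D$, which gives $|X_t|\le|X_t^\circ|$.

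Now let $X_t=X_0$ and $\mathcal I=\{i:D_i>\hat D_i\}$. Subtract (6) from (5) and sum over $\mathcal I$. Each instruction points to at most one station, so
$$\sum_{i\in\mathcal I}(D_i-\hat D_i)\le-|\mathcal I|+\sum_{j\in\mathcal I}\sum_{i\in\mathcal I}\big[F_{ji}(D_j)-F_{ji}(\hat D_j)\big]\le-|\mathcal I|+\sum_{j\in\mathcal I}(D_j-\hat D_j).$$
Hence $\mathcal I$ is empty. □

Let $V(y)$ be the largest expected number of visits to $y$ at times $0\le t<R^2$, over all policies started at $y$.

LEMMA A.3. *If $n=1$, then $V(y)\le CR^2\omega(y)$. If $n\ge2$ and $\delta>0$, then $V(y)\le CR^{2+\delta}\omega(y)$.*

PROOF. Suppose that every policy started at $y$ avoids $y$ during $(k_0,T]$ with probability at least $q$, where $T\le R^2$ and $k_0$ is a constant. The maximal expected number $V_T$ of visits in $[0,T]$ satisfies $V_T\le k_0+1+(1-q)V_T$. Therefore
$$V(y)\le\frac{CR^2}{(1+T)q}.\tag{7}$$

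Let $n=1$ and $d=d_+(y)$. The claim is trivial for bounded $d$. Otherwise, the first step is downward with probability at least $\kappa$. The queue length is a supermartingale while positive, so it then reaches $y-\lfloor d/2\rfloor$ before $y$ with probability at least $1/d$. By Lemma A.1, it next stays below $y$ for $\lfloor\kappa d^2\rfloor$ steps with probability at least $1/2$. Now apply (7).

Let $n\ge2$, and fix $p\in(\chi,1)$ with $p<\chi+\delta$. For a large constant $C_1$, put
$$T_j=\left\lfloor\frac{\min\{R,1+y_j\}^2}{(C_1\log2R)^2}\right\rfloor,\qquad T_-=\min_jT_j,\qquad T_+=\max_jT_j.$$

*Step 1: Reduction to a free walk.* For the slow chain, with $z$ as in Lemma A.1, we have $X_j^\circ-y_j=z_j-\sum_iQ_{ij}z_i$. By (3), $z_j(t)$ is at least its martingale part minus $\epsilon t$. Also $\epsilon T_j\le(1+y_j)/(C_1\log2)^2$. Azuma's inequality and Lemma A.1 show that, outside an event of probability at most
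$$C\exp(-\kappa C_1^2\log^22R),\tag{8}$$
each station $j$ of the slow chain is nonempty at all times $t<T_j$.

Let $S(t)$ be $\hat D(t)$ minus the cumulative numbers of basic opportunities. Off the exceptional event, Lemma A.2 shows that a visit to $y$ at time $t$ requires
$$S_j(t)\ge0\quad\text{for every }j\text{ with }t\le T_j.\tag{9}$$

The process $S$ is a random walk whose initial law is fixed. A basic opportunity at $j$ subtracts the unit vector $e_j$. An arrival adds the vector of visit counts of an independent route. For $\rho=1$, the increments have mean zero and exponential moments. Arrivals contribute $\nu_iN_{ij}+\nu_jN_{ji}-\nu_i\mathbf 1\{i=j\}$ to their second moments, and opportunities contribute $\nu_i\mathbf 1\{i=j\}$. The covariance is therefore $\Sigma$. Thinning the arrivals only lowers $S$, so it suffices to bound the probability of violating (9) when $\rho=1$.

*Step 2: Escape from the orthant.* We use the following consequence of the heat-kernel expansion in a cone [4]; see also [8]. Start a Brownian motion with covariance $\Sigma$ at a fixed point of $\mathcal K$, and fix a nonempty open set $\mathcal O\subset\mathcal K$. For large $t$, the probability that it stays in $\mathcal K$ until time $t$ and ends in $\sqrt t\,\mathcal O$ is at least $\kappa t^{-\chi/2}$.

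Hence, for some large integer $\Lambda$, the motion started at $-\mathbf 1$ stays in $\mathcal K$ until time $\Lambda^2$ and ends strictly below $-\Lambda\mathbf 1$ with probability greater than $\Lambda^{-p}$. This is an open set of paths. By Donsker's theorem, for all $k\ge k_1$, the walk started at $-\Lambda^k\mathbf 1$ stays in $\mathcal K$ for $\Lambda^{2k+2}$ steps and ends below $-\Lambda^{k+1}\mathbf 1$ with probability at least $\Lambda^{-p}$. The same holds from any lower starting point.

For some constant $k_0$, we have $S(k_0)\le-\Lambda^{k_1}\mathbf 1$ with positive probability. Append as many of the above stages as can be completed by time $T_-$, possibly none. With probability at least $\kappa(1+T_-)^{-p/2}$, all succeed and the walk ends below $-\xi\mathbf 1$, where $\xi\ge1$ has order $\sqrt{1+T_-}$.

Choose $i$ with $T_i=T_+$. A centered one-dimensional walk of finite variance, started below $-\xi$, stays negative for $T_+$ steps with probability at least $\kappa\min\{1,\xi/\sqrt{1+T_+}\}$. Apply this to $S_i$. We conclude that (9) fails throughout $(k_0,T_+]$ with probability at least
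$$\kappa(1+T_-)^{(1-p)/2}(1+T_+)^{-1/2}.$$

This is at least $\kappa/R$, with $\kappa$ independent of $C_1$. Choose $C_1$ so that (8) is at most half of it. Then (7) gives
$$V(y)\le CR^2d_-(y)^{p-1}d_+(y)^{-1}\log^22R\le CR^{2+\delta}\omega(y).\quad\square$$

The matching lower bound uses a homogeneous Lyapunov function, a standard device for walks in cones (Menshikov et al. [13]).

LEMMA A.4. *Let $n\ge2$ and $0<p<\chi$. There is $\kappa\in(0,1/4]$ such that the following holds for large $R$. If $\min_iy_i\ge R/4$ and $|x-y|\le\kappa R$, then some policy started at $x$ makes at least $\kappa R^p$ expected visits to $y$ within $2R^2$ steps.*

PROOF. The domain $\Omega$ is Lipschitz, so the principal eigenvalues of its shrinking neighborhoods converge to that of $\Omega$. Choose a neighborhood of $\bar\Omega$ whose eigenvalue exceeds $p(p+n-2)$. Modify its positive eigenfunction away from $\bar\Omega$ to obtain a smooth positive function on the whole sphere. Extend it homogeneously with degree $p$ and undo the change of variables $\Sigma^{-1/2}$. The resulting function $W$ is smooth away from zero and satisfies
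$$\kappa|z|^p\le W(z)\le C|z|^p\ \text{ on }\mathbb R^n,\qquad\mathcal LW(z)\le-\kappa|z|^{p-2}\ \text{ on }\mathcal K.$$

Let $Z_t=w(X_t)-w(y)$. When $Z_t=z\in\mathcal K\cup\{0\}$, use the slow action. Otherwise, randomize so that the mean rate at $i$ is $\nu_i+\Delta z_i/|z|$, where $\Delta=\min_i(\bar\nu_i-\nu_i)$.

For small $\kappa_1$, no station is empty while $|z|\le\kappa_1R$. By (3), Taylor's formula, and Euler's identity, the expected increment of $W$ at large $|z|$ in this region is
$$\begin{cases}\mathcal LW(z)+O(\epsilon|z|^{p-1}+|z|^{p-3}),&z\in\mathcal K,\\[2pt]-\Delta pW(z)/|z|+O(\epsilon|z|^{p-1}+|z|^{p-2}),&z\notin\mathcal K.\end{cases}$$
Here $\epsilon|z|\le\kappa_1$. Taking $\kappa_1$ small and a constant $r_0$ large, the expected increment is at most
$$-\kappa_2R^{p-2}+C\mathbf 1\{|z|<r_0\}\qquad\text{for }|z|\le\kappa_1R.$$

Let $\sigma$ be the smaller of $R^2$ and the first time that $|Z_t|>\kappa_1R$. Then
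$$\mathrm E\big[W(Z_\sigma)+\kappa_2R^{p-2}\sigma\big]\le W(Z_0)+C\,\mathrm E\,\#\{t<\sigma:|Z_t|<r_0\}.$$
The expression inside the left expectation is always at least $\kappa_3R^p$. If $|x-y|/R$ is small enough, then $W(Z_0)\le\kappa_3R^p/2$. The expected time spent in $\{|z|<r_0\}$ is therefore at least $\kappa R^p$.

A job can be added to or removed from any station by a bounded sequence of transitions, each having probability bounded below under every action. Thus, from $\{|z|<r_0\}$, the chain visits $y$ within a bounded number of steps with probability at least $\kappa$. The lemma follows. □

LEMMA A.5. (i) *For large $R$, under the slow policy, $\mathrm P_0(X_{R^2}\in[R/2,2R]^n)\ge\kappa$. Moreover, $\mathrm P_x(\min_iX_{R^2,i}\ge R/2)\ge\kappa$ for every $x$.*

(ii) *Consider a constant action under which the network is stable, with equilibrium probability $q$ of being empty and equilibrium mean population $m$. The time $\tau$ to empty satisfies*
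$$\mathrm E_x\tau\le C|x|/q,\qquad\mathrm E_x\sum_{t<\tau}|X_t|\le C|x|(|x|+m)/q.$$

PROOF. (i) It suffices to consider sequences with $R\to\infty$ along which $\epsilon R\in[0,1]$ converges. By Reiman [16], $X_{\lfloor R^2t\rfloor}/R$ converges weakly to the image of a nondegenerate Brownian motion with drift under the continuous reflection map of [10]. That map fixes the path $t\mapsto t\mathbf 1$, which is in the support of the Brownian law. Hence the limit at time one lies in $(1/2,2)^n$ with positive probability. The second claim follows because a Jackson network is stochastically increasing in its initial state.

(ii) Give the initial jobs lowest preemptive priority, which does not change the law of $X$. The other jobs form the same network started empty. Its cycles between visits to zero are independent, with mean length $1/q$ and mean accumulated population $m/q$.

If an initial job is present at the start of a cycle, one is served in the first step with probability at least $\min_i\nu_i$. The initial jobs need $|w(x)|$ services in expectation. So the expected number of such cycles is at most $C|x|$, and the network is empty at the end of the last one. Apply Wald's identity. □

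PROOF OF THEOREM 4.1. *Upper bounds.* Take $\delta=0$ when $n=1$. Fix $x$ and $y$, and let $z=w(x)-w(y)$ and $\xi=\max_j(-z_j)^+$. To reach $y$ from $x$, some workload must rise by at least $\xi$. Divide time into blocks of length $R^2$. Lemma A.1 gives
$$M(x,y)\le C\gamma V(y)\sum_{k\ge0}\alpha^{kR^2}\exp\Big(-\kappa\epsilon\xi-\frac{\kappa\xi^2}{(k+1)R^2}\Big).$$

If $\gamma\le\epsilon^2$, then $\epsilon\ge1/(2R)$ and $\gamma\sum_k\alpha^{kR^2}\le2/R^2$. Otherwise $1/4\le\gamma R^2\le1$, so $\alpha^{kR^2}\le e^{-k/4}$ and the sum is at most $Ce^{-\kappa\xi/R}$. In both cases Lemma A.3 yields
$$M(x,y)\le CR^\delta\omega(y)e^{-\kappa_0\xi/R},$$
with $\kappa_0$ independent of $\delta$.

Choose $\zeta\le\kappa_0/(2n)$ in (4). Then $\zeta\sum_jz_j+\kappa_0\xi\ge\zeta|z|$, and so
$$\frac{(c^{*T}M)(y)}{c^*(y)}\le CR^\delta\sum_x\omega(x)e^{-\kappa|x-y|/R}\le CR^\delta\sup_B\sum_{x\in B}\omega(x),$$
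where $B$ ranges over cubes of side $R$. For $n=1$, the last sum is at most $C\log2R$.

For $n\ge2$, group the points by the dyadic sizes $D_-\le D_+$ of $d_-$ and $d_+$. A group has at most $CD_-D_+^{n-1}$ points in $B$, and contributes at most $CD_-^\chi D_+^{n-2}$. The total is at most $CR^{n-2+\chi}$.

*Lower bound for $n=1$.* For $y\le R$, serve slowly at states up to $y$ and fast above $y$. The stationary weights of this birth-death chain, relative to that of $y$, lie in $[1,4]$ below $y$. Above $y$ they decay geometrically at a rate bounded away from one. The mean return time to $y$ is thus at most $C(1+y)$, and the mean hitting time from any $x\le R$ is at most $CR^2$.

Use $1-\alpha^t\le\gamma t$ for the return time and Jensen's inequality for the hitting time. This gives
$$M(x,y)\ge\kappa/(1+y)\qquad(x,y\le R),$$
and (2) proves the claim.

For $c(x)\propto e^{-x/L}$, the same estimate at $y=0$ and $y=R$ gives $\theta(c)\ge\kappa\min\{L,R\}$ and $\theta(c)\ge\kappa e^{R/L}/R$. This proves the remark on geometric distributions in §4.2.

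*Lower bound for $n\ge2$.* Since $\Theta\ge1$, we may take $R$ large. Fix $0<p<\chi$ and let $B=\{0,\dots,3R\}^n$. For a target $y\in B$, repeat the following cycle.

1. Empty the network with the fast policy.
2. Run the slow policy for $R^2$ steps.
3. Run the policy of Lemma A.4 for $2R^2$ steps.

By Lemma A.5(ii), from any $x\in B$ the $k$th emptying is completed at expected time at most $CkR^2$. By Jensen's inequality, the expected discount factors at these times sum to at least $\kappa/(\gamma R^2)$. Lemma A.4 then gives
$$M(x,y)\ge\kappa R^{p-2}\,\mathrm P_0\big(X^\circ_{R^2}\in[R/2,2R]^n,\ |X^\circ_{R^2}-y|\le\kappa R\big).$$
By Lemma A.5(i), these probabilities sum over $y\in B$ to at least $\kappa R^n$. Now apply (2). □

PROOF OF THEOREM 4.2. At most $C(1+t)^n$ states can be reached in $t$ steps. Each row sum of $M$ is therefore at most $C\gamma\sum_t\alpha^t(1+t)^n\le C\gamma^{-n}$.

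For the lower bound, let $T=\lceil1/\gamma\rceil$, which we may assume is large. Take a cube $B$ of side $\kappa T$ from which no station can empty in $2T$ steps. Fix $x,y\in B$, and let $Z_t=w(X_t)-w(y)$. By (3), randomization can give $Z$ any drift in a fixed ball about zero.

Direct this drift toward zero. Then $\|Z_t\|_2$ has expected increment at most $-\kappa_1+C\mathbf 1\{|Z_t|<r_0\}$. If the side of $B$ is a small enough multiple of $T$, summing over $T$ steps shows that the expected time in $\{|z|<r_0\}$ is at least $\kappa T$. As in Lemma A.4, it follows that $M(x,y)\ge\kappa$. Apply (2). □

PROOF OF THEOREM 4.3. The function $\omega$ is nonincreasing in each coordinate. Comparing each cube of side $R$ with the one at the origin gives $c^{*T}\psi\le CR^2$. Lemma A.1 gives
$$\mathrm E_x|X_t|^2\le C\big(|x|^2+\min\{t,\epsilon^{-2}\}\big).$$
Hence $\pi_{\alpha,u}^T\psi\le CR^2$ for every $u$, so $\eta$ is large enough. The basis functions are integrable under every $\pi_{\alpha,u}$ because $\theta(c^*)<\infty$. Also $J^*$ grows at most linearly and $\beta\le C$. Theorem 2.1 therefore bounds $\lambda_{\alpha,\tilde u}-\lambda^*_\alpha$ by the first term in the statement.

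The slow network has $q=\epsilon^n$ and $m\le n/\epsilon$. By Lemma A.2, every stationary policy is stable, with $\lambda_u\le C/\epsilon$. By Lemmas A.2 and A.5(ii), the solution
$$h_u(x)=\mathrm E_x\sum_{t<\tau}(g_u(X_t)-\lambda_u)$$
of Poisson's equation satisfies $|h_u(x)|\le C\epsilon^{-n}|x|(|x|+1/\epsilon)$. Using $\pi_{\alpha,u}^T=\alpha\pi_{\alpha,u}^TP_u+\gamma c^{*T}$, we obtain
$$|\lambda_{\alpha,u}-\lambda_u|=\frac\gamma\alpha\big|(c^*-\pi_{\alpha,u})^Th_u\big|\le C\gamma\epsilon^{-n-2}.$$
This holds uniformly in $u$ and gives the second term. □

PROOF OF THEOREM 5.1. Here $R=\lfloor\gamma^{-1/2}\rfloor$, so the upper bound follows from Theorems 2.1 and 4.1.

For the lower bound, fix any $c$ and any $p\in(0,\chi)$. Let $\mathcal Y=\{y:\min_iy_i\ge R/4\}$. From any state, run the slow policy for $R^2$ steps and then the policy of Lemma A.4. Lemma A.5(i) shows that
$$\sum_{y\in\mathcal Y}(c^TM)(y)\ge\kappa\gamma R^{n+p}.\tag{10}$$

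*Step 1: Steering around a target.* With indices taken modulo $n$, define
$$L(z)=\max_i\max\{-z_i,\ 2z_i-z_{i+1}\}\ge\|z\|_\infty.$$
Because $n\ge2$, each of these linear forms has a negative coefficient. Run the corresponding station fast and the others slow. When no station is empty and $R$ is large, (3) shows that the form has drift at least $\kappa$.

For $y\in\mathcal Y$ and a small constant $\kappa_1$, let
$$f_y(x)=e^{-\kappa_1L(w(x)-w(y))},\qquad g_y(x)=f_y(x)\mathbf 1\{|x-y|\le\sqrt R\}.$$
Let the policy $v$ use the action associated with a form attaining the maximum. Then $P_vf_y\le(1-\kappa)f_y$ where $|x-y|\le\sqrt R$. Elsewhere, both $f_y$ and $P_vf_y$ are at most $Ce^{-\kappa_2\sqrt R}f_y^{1/2}$. Thus
$$\kappa g_y\le f_y-\alpha P_vf_y+Ce^{-\kappa_2\sqrt R}f_y^{1/2}.$$
Summing along the chain gives
$$\sum_t\alpha^tP_v^tg_y\le Cg_y+CG_y,\qquad G_y=e^{-\kappa_2\sqrt R}\sup_u\sum_t\alpha^tP_u^tf_y^{1/2}.\tag{11}$$

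*Step 2: Choosing the target.* Put
$$E_y=\gamma c^Tf_y+\sup_u\pi_{\alpha,u}^TG_y>0.$$
For every $x$, we have $\sum_yf_y(x)\le C$ and $\sum_y\max_{|x'-x|\le2t}f_y(x')^{1/2}\le C(1+t)^n$. A step has length at most two, so
$$\sum_yE_y\le C\gamma+Ce^{-\kappa_2\sqrt R}\gamma^{-n-1}\le C\gamma.$$
By (10), some $y\in\mathcal Y$ satisfies
$$(c^TM)(y)\ge\kappa R^{n+p}E_y.\tag{12}$$

*Step 3: The data.* For this $y$, take
$$g(x,a)=g_y(x)+\gamma E_y\mathbf 1\{a\ne u_y(x)\},\qquad\Phi=\mathbf 1,\qquad\psi=\mathbf 1+J^*/E_y,\qquad\eta=2\pi_{\alpha,u^*_\alpha}^T\psi.$$
All these functions are bounded. After minimizing over $s_1$, the objective of (1) is continuous in $s_2$ and tends to infinity with $s_2$, because $\eta>\inf\psi$. So the data are admissible.

By (11), $J^*\le Cg_y+CG_y+E_y$. Since $\gamma c\le\pi_{\alpha,u}$ for every $u$,
$$\lambda^*_\alpha=\gamma c^TJ^*\le CE_y.$$
Since $\pi_{\alpha,u^*_\alpha}^Tg_y\le\lambda^*_\alpha$, we also have $\pi_{\alpha,u^*_\alpha}^TJ^*\le CE_y$. Hence $\eta\le C$.

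A transition $x\to x'\ne x$ that is possible under one action has probability at least $\kappa$ under all actions. Bellman's equation then gives $J^*(x')\le CJ^*(x)$, so $\beta\le C$. The basis contains the constants, so the approximation error is at most $\|J^*\|_{\infty,1/\psi}\le E_y$. Altogether, $\mathcal E\le CE_y$.

The greedy policy for a constant function minimizes the immediate cost, so $\tilde u=u_y$. Since $g_y(y)=1$, (12) gives
$$\lambda_{\alpha,\tilde u}-\lambda^*_\alpha\ge(\kappa R^{n+p}-C)E_y.$$
For large $R$ this is positive, so $\mathcal E>0$ by Theorem 2.1, and $\Gamma(c)\ge\kappa R^{n+p}$. The constants do not depend on $c$. Taking $p$ close to $\chi$ completes the proof. □
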